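# EXPONENTIAL LOWER BOUNDS FOR BLACK-BOX ADAPTIVE WAVELET SOLVERS INSIDE THE NEWTON BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the work of adaptive wavelet schemes for nonlinear problems depends on conditioning. The problem is accessed through sparse evaluations of its residual, Jacobian, and transposed Jacobian, and its solution lies in the unit ball of the tree approximation class of rate $s$. Let $\kappa$ be the condition number, $\omega$ the affine covariant Lipschitz constant of the Jacobian, and $\delta$ the initial error, with $h=\omega\delta\le 1/8$. If $h\kappa$ lies between an absolute constant and $\delta^{-1/s}$, then every algorithm, even a randomized one, needs worst-case work at least $c\,e^{ch\kappa}\delta^{-1/s}$ to halve the error. The hard problems are not differential equations. They are rank-one perturbations of sparse linear systems, and two exact Newton steps solve them. We construct a scheme that matches the bound up to a power of $\kappa$ and the constant in the exponent. For problems in this class that are linear, are strongly monotone, or have symmetric Jacobians, the dependence on $\kappa$ is polynomial.

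**Key words.** adaptive wavelet schemes, nonlinear problems, Newton's method, tree approximation, coarsening, condition number, lower bounds

**AMS subject classifications.** 65J15, 65Y20, 65T60, 41A46, 68Q17

## 1. Introduction.

**1.1. Background and objectives.** Cohen, Dahmen, and DeVore [8] extended their adaptive wavelet solvers for linear equations [7] to nonlinear variational problems. If the solution has tree approximation rate $s$, their schemes reach accuracy $\epsilon$ with work $C\epsilon^{-1/s}$. The exponent is optimal. This paper concerns the factor $C$.

The proof in [8] allows the sparsity norm of the iterates to grow by a fixed factor in every step between two coarsenings. The resulting constant is exponential in the number of such steps, which grows with the condition number. Concern about quantitative performance leads the authors to Newton's method in [8, section 8]. There they point out that Newton corrections need not be as sparse as the solution. They also assume, as a simplification, that the Jacobians are symmetric positive definite.

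We show that the lack of sparsity of the corrections obstructs every algorithm, and that the simplifying assumption changes the complexity exponentially. Let $\kappa$ bound the condition of the Jacobians, let $\omega$ be their affine covariant Lipschitz constant, and let $\delta$ bound the initial error. Exact Newton iteration converges quadratically when $h=\omega\delta<2$, whatever the value of $\kappa$; see [8, 9]. With the definitions of section 2, our results read as follows.

META-THEOREM. *Consider problems accessible through sparse evaluations of residuals, Jacobians, and transposed Jacobians, with solutions in the unit ball of the tree class of rate $s$. Let $h\le1/8$ and $C_0\le h\kappa\le\delta^{-1/s}$, where $C_0$ is an absolute constant. The least worst-case work $W$ needed for accuracy $\epsilon\le\delta/2$ satisfies*

$$c\,e^{ch\kappa}\delta^{-1/s}\ \le\ W\ \le\ C\kappa^{6+3/s}\big(\epsilon^{-1/s}+e^{Ch\kappa}\delta^{-1/s}\big).\tag{1.1}$$

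*For those problems that are linear, are strongly monotone with constant $1/\kappa$, or have symmetric Jacobians, $W\le C\kappa^{6+4/s}\epsilon^{-1/s}$.*

In this range, a constant polynomial in $\kappa$ is therefore attainable exactly when $h=O(\kappa^{-1}\log\kappa)$. This is smaller than the threshold for Newton convergence by a factor of order $\kappa/\log\kappa$.

Mild ill-conditioning already has a large effect. Fix $h$, write $N=\delta^{-1/s}$, and let $\kappa=(\log N)^2$. Halving the error then costs $N(\log N)^{O(1)}$ for linear problems, but at least $N^{c\log N}$ in the worst nonlinear case.

We also obtain a trade-off for linear equations. For positive definite systems, Céa's lemma bounds the Galerkin error on the best tree of size $N$ by $\sqrt\kappa$ times the best error. Guaranteeing a factor $L$ in place of $\sqrt\kappa$ costs at least $cNe^{c\sqrt\kappa/L}$, for $L\ge 8$ and $C_0\le\sqrt\kappa/(2L)\le N$.

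The lower bounds apply to the abstract framework of [8, section 6.3], where an operator is known through sparse evaluation routines. Our examples meet that sparsity requirement. They do not meet the geometric locality condition [8, Assumption 2] used there to verify it for differential operators, and we leave open whether such locality lowers the complexity. Our schemes use $s$, $\kappa$, $\omega$, and $\delta$ as inputs, and the powers of $\kappa$ are not claimed to be optimal.

**1.2. The basic mechanism.** The lower bound is built in three steps:

(a) Construct a sparse linear system whose solution is $u+t$, where $u$ is sparse and $t$ is small but spread over exponentially many indices.

(b) Arrange that the support of $u$ can be located only by exploring the region occupied by $t$.

(c) Add a nonlinear term that cancels $t$ but vanishes until half the support of $u$ has been found.

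The nonlinear problem has the sparse solution $u$. Until that solution has essentially been found, it cannot be told from a linear problem whose solution is not sparse.

Step (b) uses the glued trees of Childs et al. [6], which Grønlund and Larsen [11] have applied to sparse linear systems. Related lower bounds for single entries of solutions and of matrix functions appear in [1, 15]. Linear examples cannot give (1.1), because linear problems with solutions in the unit ball of the tree class have polynomial cost. The new ingredients are step (c), the sharp dependence on the size of $t$, and the matching adaptive schemes.

Later adaptive solvers dispense with coarsening [10, 16] or combine Newton's method with finite elements [5]. These works give upper bounds, and we know of no earlier lower bound of the form (1.1). Lower bounds on the number of linearizations, such as those in [17], measure a different quantity: two linearizations suffice in our examples.

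The upper bounds combine optimal tree pruning [4] with polynomial preconditioning [14]. The idea of thresholding mildly after every iteration is known from [2, 13].

**1.3. Organization of material.** Section 2 fixes the problem classes and the cost model. Section 3 proves the lower bounds. Section 4 introduces a coarsening that may follow every step and derives the polynomial bounds. Section 5 proves the upper bound in (1.1).

## 2. The setting.

We work throughout in wavelet coordinates. Thus $u,v,w,\dots$ are sequences in $\ell_2(\mathcal J)$, and $\|\cdot\|$ is the $\ell_2$-norm or the associated operator norm.

**2.1. Trees and sparse evaluation.** The index set $\mathcal J$ is a forest with finitely many roots, in which each index has at least two and boundedly many children. A *tree* is a finite subset that contains all ancestors of its elements. Unions and intersections of trees are trees. Let $\operatorname{size}(v)$ be the cardinality of the smallest tree containing $\operatorname{supp}v$. Fix $s>0$ and put

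$$\sigma_N(v)=\min_{\operatorname{size}(w)\le N}\|v-w\|,\qquad \|v\|_s=\sup_{N\ge0}\,(N+1)^s\sigma_N(v).$$

This is a quasi norm for the class $\mathcal A^s_{\rm tree}$ of [8]. It does not increase when entries are set to zero, and

$$\|v+w\|_s\le2^s(\|v\|_s+\|w\|_s),\qquad \|z\|_s\le\|v\|_s+\operatorname{size}(z)^s\|z-v\|.\tag{2.1}$$

The second inequality holds because $\sigma_N(z)\le\sigma_N(v)+\|z-v\|$, while $\sigma_N(z)=0$ for $N\ge\operatorname{size}(z)$.

Fix a constant $D$. A routine *delivers $y$ with parameter $X$* if, given a tolerance $\xi$, it returns $y_\xi$ with

$$\|y-y_\xi\|\le\xi,\qquad \|y_\xi\|_s\le DX,\qquad \operatorname{size}(y_\xi)\le D(X/\xi)^{1/s},\tag{2.2}$$

using at most $D((X/\xi)^{1/s}+S)$ operations, where $S$ is the total size of its arguments. This is the sparsity requirement (6.15) of [8].

The constants $c,C$ and those hidden in $\lesssim$ depend only on $s$, $D$, and the forest. In the lower bounds, $D$ is assumed to exceed a threshold depending only on $s$ and the forest.

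*Remark* 2.1. The routine **TCOARSE** of [3] and [8, Proposition 6.2] finds, in $O(\operatorname{size}(y))$ operations, a tree $T$ with

$$\|y-y|_T\|\le\xi,\qquad \#T\le C^*\min\{N:\sigma_N(y)\le\xi/C^*\},$$

where $C^*$ depends only on the forest. Suppose that $\|y\|_s\lesssim X$ and that $y$ can be computed exactly within the allowed operation count. Then exact evaluation followed by **TCOARSE** delivers $y$ with parameter $X$.

**2.2. The problem format.** Let $0<\delta\le1\le\kappa$. We seek $u$ with $R(u)=0$, and we write $\mathcal U$ for the closed ball of radius $2\delta$ about $u$. We assume the following.

- H1. $\|u\|_s\le1$, and an initial guess $u^0$ is given with $\|u-u^0\|\le\delta$ and $\operatorname{size}(u^0)\le\delta^{-1/s}$.
- H2. $R$ is $C^1$ near $\mathcal U$, with $\|DR(v)\|\le1$ and $\|DR(v)^{-1}\|\le\kappa$ on $\mathcal U$.
- H3. For finitely supported $z\in\mathcal U$ and $w$ with $\|w\|\le\delta$, and for $\xi\le\delta$, the vectors $R(z)$, $DR(z)w$, and $DR(z)^Tw$ are delivered with parameter $1+\|z\|_s+\|w\|_s$. For $R(z)$ take $w=0$.

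Nonlinearity is measured by a left or a right Lipschitz condition for $v,v'\in\mathcal U$:

$$\|DR(v)^{-1}(DR(v')-DR(v))\|\le\omega\|v'-v\|,\tag{LL}$$

$$\|(DR(v')-DR(v))DR(v)^{-1}\|\le\omega\|v'-v\|.\tag{RL}$$

Condition (LL) is the affine covariant one. Hypothesis (N1) of [8] requires it only in the direction $v'-v$. Our examples satisfy (LL), and the upper bound in (1.1) uses only (N1), so (1.1) holds for either version. For symmetric Jacobians, (LL) and (RL) are equivalent by transposition.

The linear subproblems belong to the following class. A system $Aw=g$ with solution $w^*$ is in $\mathcal L(\kappa,\eta,N)$ if

$$\|A\|\le1,\qquad\|A^{-1}\|\le\kappa,\qquad\|w^*\|\le1,\qquad\sigma_N(w^*)\le\eta,$$

and if $g$, $Aw$, and $A^Tw$ are delivered with parameter $N^s+\|w\|_s$ for $\|w\|\le1$ and $\xi\le1$. For $g$ take $w=0$. No decay of $\sigma_n(w^*)$ is required for $n>N$. The subclass with symmetric positive definite $A$ is denoted by $\mathcal L^+(\kappa,\eta,N)$.

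**2.3. Algorithms and their cost.** Our upper bounds count all arithmetic operations, including those inside the evaluation routines.

For the lower bounds we allow more. An algorithm may request exact values of $R(z)$, $DR(z)w$, and $DR(z)^Tw$ at arbitrary finitely supported arguments. In the linear case it may request $g$, $Aw$, and $A^Tw$. It may randomize, and it must reach the prescribed accuracy with probability at least $1/2$ on each problem of the class.

Its *cost* is the number of distinct indices at which some argument or the output is nonzero, in the worst case over problems and runs. All other computation is free. In our examples the evaluation routines are those of Remark 2.1, so the lower bounds also apply to the operation count of any scheme that uses them.

## 3. Lower bounds.

**3.1. Glued trees.** Take two complete binary trees of height $K$. Join their leaves by a random cycle that passes through all leaves and alternates between the two trees. The two roots are called the *entrance* and the *exit*. They have degree two, and all other vertices have degree three.

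Give the vertices distinct random names in $\{0,1\}^{2K}$, the entrance being named $0\cdots0$. A *query* submits a string. The answer lists the names of its neighbors, or says that the string is not a name. We use the following result.

THEOREM 3.1 (see [6, section 4]). *A classical algorithm, possibly randomized, that makes at most $2^{K/6}$ queries submits the name of the exit with probability at most $4\cdot2^{-K/6}$.*

**3.2. A family of hard matrices.** To *inspect* an index $\lambda$ of a matrix means to learn its row and its column at $\lambda$.

PROPOSITION 3.2. *Let $K>30$, $n\ge1$, and $0<\eta\le1$. There are a fixed vector $f$, a random matrix $A$ on $\ell_2(\mathcal J)$, and random vectors $u,t$ with the following properties.*

(i) *$\|A\|\le1/2$ and $\|A^{-1}\|\le80(K+1)/\eta$.*

(ii) *$A(u+t)=f$, $\|u\|=1$, and $\|t\|\le\eta$. The vector $u$ has $n$ equal nonzero entries, and $t$ vanishes on $\operatorname{supp}u$. Both $u$ and $f$ have size at most $7Kn$, and $f$ has $n$ nonzero entries.*

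(iii) *Each row and column of $A$ has at most four nonzero entries. The vectors $Aw$ and $A^Tw$ have size at most $13\operatorname{size}(w)$ and quasi norm at most $13^s\|w\|_s$. They can be computed in $O(\operatorname{size}(w))$ operations.*

(iv) *An algorithm that makes at most $n2^{K/6}/8$ inspections has probability less than $1/2$ of inspecting at least half of $\operatorname{supp}u$.*

*Proof. Step* 1: *one graph.* Let $W$ be the adjacency matrix of the glued trees, indexed by $\{0,1\}^{2K}$, with zero rows and columns at unused strings. Then $\|W\|\le3$.

For $0\le j\le2K+1$, let $q_j$ be the normalized indicator of the vertices at distance $j$ from the entrance. The span of the $q_j$ is invariant under $W$. In this basis the restriction $W_0$ is symmetric and tridiagonal with zero diagonal. Its entry $a_j$ between $q_j$ and $q_{j+1}$ equals $\sqrt2$, except that $a_K=2$.

Since $W_0$ has even order, it is invertible. The solution of $W_0x=q_0$ has vanishing even coordinates, and

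$$x_1=1/a_0,\qquad x_{2j+1}=-\frac{a_{2j-1}}{a_{2j}}\,x_{2j-1},\quad 1\le j\le K.$$

Every odd coordinate thus has modulus between $1/2$ and $1$. With $k=K+1$, this and reflection symmetry give

$$\|W_0^{-1}q_0\|^2=\|W_0^{-1}q_{2K+1}\|^2\le k,\qquad|\langle q_{2K+1},W_0^{-1}q_0\rangle|\ge1/2.\tag{3.1}$$

Put $\mu=1/(2k)$, $Z=(\mu^2I+W^2)^{-1}$, and

$$A_0=\begin{pmatrix}\mu I&W\\W&-\mu I\end{pmatrix},\qquad\text{so that}\qquad A_0^{-1}=\begin{pmatrix}\mu Z&WZ\\WZ&-\mu Z\end{pmatrix}.$$

We have $\|A_0\|\le4$ and $\|A_0^{-1}\|\le2k$. By (3.1),

$$\|A_0^{-1}(q_0,0)\|^2=\langle Zq_0,q_0\rangle\le k,\qquad\|A_0^{-1}(0,q_{2K+1})\|^2\le k.\tag{3.2}$$

On the span of the $q_j$ we have $W_0^{-1}-WZ=W_0^{-1}(\mu^2WZ)W_0^{-1}$, and $\|\mu^2WZ\|\le\mu/2$. Hence $\gamma=\langle q_{2K+1},WZq_0\rangle$ satisfies

$$|\gamma|\ge1/2-\mu k/2=1/4.\tag{3.3}$$

The number $\gamma$ depends only on $K$.

Let $\Pi$ be the projection onto the exit coordinate, put $\tau=\eta/(4\sqrt k)$, and define

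$$A_1(x,y,b)=\big(A_0(x,y),\ \tau b-\Pi y\big).$$

Then $\|A_1\|\le5$. The inverse is block triangular. By the symmetry of $A_0$ and (3.2), its off-diagonal block has norm at most $\sqrt k/\tau$. Therefore

$$\|A_1^{-1}\|\le\max\{2k,1/\tau\}+\sqrt k/\tau\le8k/\eta.$$

Moreover,

$$A_1^{-1}(q_0,0,0)=\big(0,0,(\gamma/\tau)q_{2K+1}\big)+\big(A_0^{-1}(q_0,0),0\big).\tag{3.4}$$

The first term has a single nonzero entry, of modulus at least $\sqrt k/\eta$ by (3.3). The second has norm at most $\sqrt k$.

*Step* 2: *placement in the forest.* Label a complete binary subtree below one root of $\mathcal J$ by binary words. Choose distinct words $\pi_1,\dots,\pi_n$ of length $\lceil\log_2n\rceil$, and take $n$ independent copies of $A_1$. Place the coordinates $x_\nu,y_\nu,b_\nu$ of copy $i$ at the words

$$\pi_i\,\nu\,0^{2K},\qquad\pi_i\,\nu\,0^{2K+1},\qquad\pi_i\,\nu\,0^{2K+2}.$$

Let $10A$ be the direct sum of these copies and of the identity on the remaining indices. This gives (i).

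Sum (3.4) over the copies and rescale so that the first term has norm one. Call the two terms $u$ and $t$, and put $f=A(u+t)$. The vector $f$ is not random, because $\gamma$ and the names of the entrances are fixed. The sizes of $u$ and $f$ are at most $4n+(4K+2)n\le7Kn$. This proves (ii).

The count of entries in (iii) follows from the vertex degrees. Suppose that a tree $T$ contains a coordinate belonging to the pair $(i,\nu)$. Then it contains the $2K$ words $\pi_i\nu0^j$, $1\le j\le2K$. These sets are disjoint for distinct pairs, so $T$ meets at most $\#T/(2K)$ pairs. For each such pair, adding its coordinates and those of its neighbors, with their ancestors, takes at most $4(4K+2)\le24K$ indices. This proves the size bound and the operation count. It follows that $\sigma_N(Aw)\le\sigma_{\lfloor N/13\rfloor}(w)$, and likewise for $A^T$, which gives the bound on the quasi norm.

*Step* 3: *inspections.* An inspection can be answered by at most one query to one graph, since the exit is recognizable by its degree. Inspecting an index of $\operatorname{supp}u$ submits the name of an exit.

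Under the budget in (iv), at most $n/8$ graphs receive more than $2^{K/6}$ queries. For any fixed graph, the exit is submitted among its first $2^{K/6}$ queries with probability at most $4\cdot2^{-K/6}<1/8$. This is Theorem 3.1, with the other graphs regarded as internal randomness. The expected number of exits submitted is thus less than $n/4$, and Markov's inequality proves (iv). ∎

**3.3. The nonlinear case.** We now remove $t$ from the solution without revealing $u$.

THEOREM 3.3. *There is an absolute constant $C_0$ such that the following holds. Let $h=\omega\delta\le1/8$ and $C_0\le h\kappa\le\delta^{-1/s}$. Every algorithm that reaches accuracy $\delta/2$ on all problems satisfying* H1–H3 *and* (LL) *has cost at least*

$$c\,e^{ch\kappa}\,\delta^{-1/s}.$$

*This remains true for the subclass in which $R$ is a $C^\infty$ diffeomorphism of $\ell_2(\mathcal J)$,* H2 *and* (LL) *hold everywhere, $u$ is finitely supported, and two exact Newton steps from $u^0=0$ yield $u$.*

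*Proof.* Fix a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. For a vector $u$ with $n$ equal nonzero entries and $\|u\|=\delta$, set

$$\chi(v)=\phi\Big(\frac1n\sum_{\lambda\in\operatorname{supp}u}\phi(v_\lambda/u_\lambda)\Big).$$

Since $|u_\lambda|=\delta/\sqrt n$, the gradient and Hessian of the inner average have norms at most $\|\phi'\|_\infty/\delta$ and $\|\phi''\|_\infty/\delta^2$. Hence there is an absolute constant $C_1\ge1$ with

$$\|\nabla\chi\|\le C_1/\delta,\qquad\|\nabla^2\chi\|\le C_1/\delta^2.\tag{3.5}$$

Apply Proposition 3.2 with

$$\eta=\frac h{2C_1},\qquad K=\Big\lfloor\frac{\eta\kappa}{160}\Big\rfloor-1,\qquad n=\Big\lfloor\frac{\delta^{-1/s}}{7K}\Big\rfloor.$$

For large $C_0$ we have $K>30$. Since $7K\le h\kappa\le\delta^{-1/s}$, we also have $n\ge1$ and $n\ge\delta^{-1/s}/(14K)$. Multiply $u,t,f$ by $\delta$ and define

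$$R(v)=A\big(v+\chi(v)t\big)-f=Av-f+\chi(v)(f-Au).\tag{3.6}$$

We first check the hypotheses. Since $\chi(u)=1$, we have $R(u)=0$. By (2.1), $\|u\|_s\le(7Kn)^s\delta\le1$, so H1 holds with $u^0=0$. Next,

$$DR(v)=A\big(I+t\,\nabla\chi(v)^T\big),\qquad\|t\,\nabla\chi(v)^T\|\le C_1\eta\le1/2.$$

Thus $v\mapsto v+\chi(v)t$ differs from the identity by a strict contraction, and $R$ is a diffeomorphism. Also $\|DR\|\le3/4$ and $\|DR^{-1}\|\le160(K+1)/\eta\le\kappa$, which is H2. The factor $A$ cancels in (LL), so (3.5) gives

$$\|DR(v)^{-1}(DR(v')-DR(v))\|\le2\eta\delta\,\frac{C_1}{\delta^2}\,\|v'-v\|=\omega\|v'-v\|.$$

For H3, use the second expression in (3.6) together with

$$DR(z)w=Aw+\langle\nabla\chi(z),w\rangle(f-Au),$$

$$DR(z)^Tw=A^Tw+\langle f-Au,w\rangle\nabla\chi(z).$$

Here $\|f\|,\|f-Au\|\le\delta$, and $\nabla\chi(z)$ is supported in $\operatorname{supp}u$. For $\|w\|\le\delta$, each of the three vectors in H3 therefore equals $Az$, $Aw$, or $A^Tw$ plus a vector of norm $O(\delta)$ and size $O(\delta^{-1/s})$. By (2.1) the added vector has bounded quasi norm. Since $\delta^{-1/s}\le\xi^{-1/s}$, Proposition 3.2(iii) and Remark 2.1 give H3.

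The function $\chi$ vanishes near $0$, so the first Newton iterate is $A^{-1}f=u+t$. At that point $\chi=1$ and $\nabla\chi=0$, because $t$ vanishes on $\operatorname{supp}u$. Hence $R(u+t)=At$ and $DR(u+t)=A$, and the second iterate is $u$.

It remains to bound the cost. If $\operatorname{supp}z$ contains fewer than half the indices of $\operatorname{supp}u$, then $\chi$ vanishes near $z$. All evaluations at $z$ then agree with those of $v\mapsto Av-f$. They can be answered by inspecting the indices in the supports of the arguments. Furthermore, an output that contains fewer than half the indices of $\operatorname{supp}u$ has error greater than $\delta/\sqrt2$.

Suppose that an algorithm has cost at most $n2^{K/6}/8$. Simulate it with the answers of the linear problem, inspect each new index in its arguments and its output, and stop if this budget would be exceeded. The simulation agrees with the true run until half of $\operatorname{supp}u$ has been inspected, and every successful run reaches that point. By Proposition 3.2(iv), the success probability averaged over $A$ is less than $1/2$. It is then less than $1/2$ for some fixed $A$, a contradiction.

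The cost therefore exceeds $\delta^{-1/s}2^{K/6}/(112K)$. Since $K\ge c\,h\kappa$, the theorem follows. ∎

**3.4. The linear subproblem.** Without the nonlinear term, the same matrices limit how close a linear solver can come to the best tree approximation.

THEOREM 3.4. *Let $\eta\le1/16$ and $C_0\le\eta\kappa\le N$. Every algorithm that reaches accuracy $1/2$ on $\mathcal L(\kappa,\eta,N)$ has cost at least $cNe^{c\eta\kappa}$. The same holds for $\mathcal L^+(\kappa,\eta,N)$ with $\eta\sqrt\kappa$ in place of $\eta\kappa$ in both hypothesis and conclusion.*

*Proof.* Apply Proposition 3.2 with $K=\lfloor\eta\kappa/160\rfloor-1$ and $n=\lfloor N/(7K)\rfloor$, and put $g=(1+\eta^2)^{-1/2}f$. By (i)–(iii) and Remark 2.1, the system $Aw=g$ lies in $\mathcal L(\kappa,\eta,N)$. An output that contains fewer than half the indices of $\operatorname{supp}u$ has error greater than $(2+2\eta^2)^{-1/2}>1/2$. The claim follows from (iv) as before.

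For the second assertion, make this construction with $\sqrt\kappa$ in place of $\kappa$ and pass to $A^TAw=A^Tg$. This system has the same solution and lies in $\mathcal L^+(\kappa,\eta,N)$. Its right-hand side requires $n$ inspections of $A$, and each column requires at most five. The cost $Q$ of a successful algorithm thus satisfies $5Q+n>n2^{K/6}/8$, which gives the claim. ∎

Taking $\eta=1/(2L)$ yields the statement about Céa's lemma in section 1.1.

## 4. Coarsening after every step.

The coarsening in [8] enlarges the error by a fixed factor, so it has to wait for many iterations. We use one that enlarges the error only slightly.

**4.1. Pruning.** The basic routine is the following.

**PRUNE** $[\theta,y]\to y|_{T'}$ *selects a tree $T'$ that maximizes $\|y|_T\|^2-\theta^2\#T$ over all trees $T$, including the empty one.*

This takes $O(\operatorname{size}(y))$ operations [4]. Starting from the leaves, assign to each index $\lambda$ the value $y_\lambda^2-\theta^2$ plus the positive parts of the values of its children. Keep an index if its value and those of all its ancestors are positive.

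LEMMA 4.1. *If $\operatorname{size}(v)\le N$, then $y'=\mathbf{PRUNE}[\theta,y]$ satisfies*

$$\|y'-v\|\le\|y-v\|+\theta\sqrt N,\qquad\operatorname{size}(y')\le N+\theta^{-2}\|y-v\|^2.$$

*Proof.* Let $T$ be the smallest tree containing $\operatorname{supp}v$. Comparing $T'$ with $T\cup T'$ and with $T\cap T'$ gives

$$\|y|_{T\setminus T'}\|^2\le\theta^2N,\qquad\theta^2\#(T'\setminus T)\le\|y|_{T'\setminus T}\|^2\le\|y-v\|^2.$$

Both claims follow, since $y'-v=(y-v)|_{T\cup T'}-y|_{T\setminus T'}$. ∎

LEMMA 4.2. *Let $\operatorname{size}(v)\le N$, $N\ge1$, $0<\mu\le1$, and $0<a\le E$. Suppose that*

$$\|\Phi(w)-v\|\le(1-\mu)\max\{\|w-v\|,a\}\quad\text{whenever }\|w-v\|\le E.\tag{4.1}$$

*Put $\xi=\mu a/4$. Starting from $w^0$ with $\|w^0-v\|\le E$, let*

$$w^{i+1}=\mathbf{PRUNE}[\xi/\sqrt N,\,y^i],\qquad\text{where }\|y^i-\Phi(w^i)\|\le\xi.$$

*Then $\|w^i-v\|\le\max\{(1-\mu/2)^iE,a\}$ and $\operatorname{size}(w^{i+1})\le N(1+E^2/\xi^2)$.*

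*Proof.* Suppose inductively that $d=\max\{\|w^i-v\|,a\}\le E$. Then $\|y^i-v\|\le(1-\mu)d+\xi\le E$. Lemma 4.1 gives the size bound and

$$\|w^{i+1}-v\|\le(1-\mu)d+2\xi\le(1-\mu/2)d.\qquad∎$$

Our nonlinear schemes share one outer loop. Assume H1 and put $\epsilon_j=2^{-j}\delta$.

**HALVE** $[\epsilon,u^0]\to z$

(i) Set $z=u^0$ and $j=0$.

(ii) If $\epsilon_j\le\epsilon$, stop. Otherwise compute from $z$ a vector $y$ with $\|y-u\|\le7\epsilon_j/16$.

(iii) With $N_j=\lceil(64/\epsilon_j)^{1/s}\rceil$, set $z=\mathbf{PRUNE}[\epsilon_j/(32\sqrt{N_j}),y]$. Increase $j$ by one and go to (ii).

LEMMA 4.3. *On each entry to step* (ii),

$$\|z-u\|\le\epsilon_j,\qquad\operatorname{size}(z)\lesssim\epsilon_j^{-1/s},\qquad\|z\|_s\lesssim1.$$

*Proof.* For $j=0$ the first two bounds are part of H1. In step (iii), apply Lemma 4.1 to a best approximation $v$ of $u$ of size at most $N_j$. Since $\|u-v\|\le\epsilon_j/64$, the new vector has size at most $257N_j$ and error at most

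$$\Big(\frac7{16}+\frac2{64}+\frac1{32}\Big)\epsilon_j=\frac{\epsilon_j}2.$$

The third bound follows from (2.1). ∎

**4.2. Polynomial constants.** The next theorem treats the contractive iterations of [8, Theorem 6.1], for which $z-\Phi(z)$ is the weighted residual.

THEOREM 4.4. *Assume* H1, *and let $\Gamma\ge1$. Suppose that*

$$\|\Phi(z)-u\|\le(1-1/\Gamma)\|z-u\|\quad\text{on }\mathcal U,$$

*and that $z-\Phi(z)$ is delivered with parameter $1+\|z\|_s$ for $\xi\le\delta$. Then any accuracy $\epsilon\le\delta/2$ is reached in $C\Gamma^{3+2/s}\epsilon^{-1/s}$ operations, with an output of size at most $C\epsilon^{-1/s}$.*

*Proof.* We realize step (ii) of **HALVE**. Let $N=\lceil(16\Gamma/\epsilon_j)^{1/s}\rceil$, and let $v$ be a best approximation of $u$ of size at most $N$. Then $\|u-v\|\le\epsilon_j/(16\Gamma)$. Put $a=\epsilon_j/4$ and $E=17\epsilon_j/16$. If $\|w-v\|\le E$, then $w\in\mathcal U$ and

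$$\|\Phi(w)-v\|\le(1-1/\Gamma)\|w-v\|+a/(2\Gamma).$$

Thus (4.1) holds with $\mu=1/(2\Gamma)$. Starting from $w^0=z$, the iteration of Lemma 4.2 comes within $5\epsilon_j/16$ of $u$ after $\lceil6\Gamma\rceil$ steps.

All iterates have size $\lesssim\Gamma^2N$, and hence quasi norm $\lesssim\Gamma^{2s+1}$ by (2.1). The tolerance is $\xi=\epsilon_j/(32\Gamma)$. Each step therefore costs $\lesssim\Gamma^{2+2/s}\epsilon_j^{-1/s}$. Summing over the steps and over $j$ completes the proof. ∎

COROLLARY 4.5. *Assume* H1–H3 *and one of the following:*

(a) *$\langle DR(v)w,w\rangle\ge\|w\|^2/\kappa$ for all $v\in\mathcal U$ and all $w$;*

(b) (RL) *holds with $\omega\delta\le1/8$.*

*Then any accuracy $\epsilon\le\delta/2$ is reached in $C\kappa^{6+4/s}\epsilon^{-1/s}$ operations. Case* (b) *includes linear problems, and problems with symmetric Jacobians that satisfy* (LL) *with $\omega\delta\le1/8$.*

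*Proof.* In case (a), the map $\Phi(z)=z-R(z)/\kappa$ satisfies $\|\Phi(z)-u\|^2\le(1-\kappa^{-2})\|z-u\|^2$.

In case (b) we follow the analysis of Landweber iteration in [12] and take $\Phi(z)=z-DR(z)^TR(z)$. Put $p=DR(z)(z-u)$. Integrating (RL) along the segment from $z$ to $u$ gives

$$\|R(z)-p\|\le\frac\omega2\|z-u\|\,\|p\|\le\frac18\|p\|.$$

Consequently,

$$\begin{aligned}\|\Phi(z)-u\|^2&\le\|z-u\|^2-2\langle p,R(z)\rangle+\|R(z)\|^2\\&=\|z-u\|^2-\|p\|^2+\|R(z)-p\|^2\le\Big(1-\frac1{2\kappa^2}\Big)\|z-u\|^2.\end{aligned}$$

In both cases $z-\Phi(z)$ is delivered by at most two calls from H3, with a larger constant $D$. In case (b) the approximate residual has norm at most $3\delta$ and is divided by three before the second call. Theorem 4.4 now applies with $\Gamma=4\kappa^2$. ∎

*Remark* 4.6. The scheme **SOLVE** of [8] can have an exponential constant under the hypotheses of Theorem 4.4. Let $S$ be the isometry that maps each unit vector to the normalized sum of two of its children. Let $u$ be the unit vector at a root, and put $\rho=1-1/\Gamma$ and $R(v)=(I-\rho S)(v-u)$. Run **SOLVE** with the identity as preconditioner, $u^0=0$, and initial error bound $1$. Let its residual routine return the exact value whenever this complies with (2.2), and use Remark 2.1 otherwise.

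The exact iterates are $v^i=u-\rho^iS^iu$. For $1\le i\le\Gamma/2$ they have error at least $1/2$, quasi norm $\gtrsim2^{is}$, and residuals of size less than $2^{i+2}$. For large $D$ the exact residuals are therefore returned, and the error is too large to trigger a coarsening. Thus **SOLVE** creates at least $2^{\lfloor\Gamma/2\rfloor}$ coefficients for a solution that has only one.

## 5. Newton's method.

We now match Theorems 3.3 and 3.4. A polynomial preconditioner of degree $m$ can increase sparsity norms by a factor $C^m$. The point is that degree $O(1+\eta\kappa)$ suffices when the solution is within $\eta$ of a sparse vector.

**5.1. The inner iteration.** Let $m\ge2$ be even, let $T_m$ be the Chebyshev polynomial of degree $m$, and define

$$Q_m(\lambda)=1-\frac{1-T_m(1-2\lambda)}{2m^2\lambda}=1-\frac{\sin^2m\vartheta}{m^2\sin^2\vartheta},\qquad\lambda=\sin^2\vartheta,\quad0<\vartheta\le\frac\pi2.$$

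LEMMA 5.1. *We have $Q_m(\lambda)=\lambda P_m(\lambda)$, where $P_m$ is a polynomial of degree $m-2$ whose coefficients have moduli summing to at most $6^m$. Moreover,*

$$\min\{3/4,\ m^2\lambda/10\}\le Q_m(\lambda)\le1,\qquad0\le\lambda\le1.$$

*Proof.* The function $Q_m$ is a polynomial of degree $m-1$ with $Q_m(0)=0$. The coefficients of $T_m(1-2\lambda)$ alternate in sign, so their moduli sum to $T_m(3)\le6^m$. This proves the first claim, and the bound $Q_m\le1$ is clear.

From $|\sin(m\vartheta/2)|\le(m/2)\sin\vartheta$ we get $|\sin m\vartheta|\le m\sin\vartheta\,|\cos(m\vartheta/2)|$. For $m\vartheta\le\pi$ this yields

$$Q_m(\lambda)\ge\sin^2(m\vartheta/2)\ge(m\vartheta/\pi)^2\ge m^2\lambda/10.$$

For $m\vartheta\ge\pi$ we have $m\sin\vartheta\ge2$, and so $Q_m(\lambda)\ge3/4$. ∎

THEOREM 5.2. *Let $0<\eta\le1/16$ and $N\ge1$. Every system in $\mathcal L(\kappa,\eta,N)$ can be solved deterministically to accuracy $3/16$ in at most*

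$$C\eta^{-6-2/s}e^{C\eta\kappa}N$$

*operations. On $\mathcal L^+(\kappa,\eta,N)$, the quantity $\eta\kappa$ may be replaced by $\eta\sqrt\kappa$.*

*Proof.* In general put $H=A^TA$, $b=A^Tg$, and $\tilde\kappa=\kappa$. In the positive definite case put $H=A$, $b=g$, and $\tilde\kappa=\sqrt\kappa$. The spectrum of $H$ lies in $[\tilde\kappa^{-2},1]$. With $m=2\lceil20\eta\tilde\kappa\rceil$, Lemma 5.1 shows that $M=Q_m(H)$ satisfies $128\eta^2I\le M\le I$. Define

$$\Phi(w)=w-P_m(H)(Hw-b)=w-M(w-w^*).$$

Let $v$ be a best approximation of $w^*$ of size at most $N$, so that $\|v\|\le1$ and $\|w^*-v\|\le\eta$. For $d=w-v$ and $t=w^*-v$ we have $\Phi(w)-v=(I-M)d+Mt$. Hence

$$\begin{aligned}\|\Phi(w)-v\|^2&=\langle(I-M)d,d\rangle+\langle Mt,t\rangle-\langle M(I-M)(d-t),d-t\rangle\\&\le(1-128\eta^2)\|d\|^2+\eta^2\\&\le(1-64\eta^2)\max\{\|d\|,1/8\}^2.\end{aligned}$$

Thus (4.1) holds with $\mu=32\eta^2$, $a=1/8$, and $E=1$, and the tolerance in Lemma 4.2 is $\eta^2$. Starting from zero, $\lceil\eta^{-2}\rceil$ steps produce a vector within $1/8+\eta\le3/16$ of $w^*$. All iterates have norm at most $2$ and size at most $2\eta^{-4}N$.

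To approximate $\Phi(w)$, compute the vectors $H^i(Hw-b)$, $0\le i\le m-2$, successively. This takes at most $2m$ calls for $g$, $A$, and $A^T$. Give each call the tolerance

$$\xi'=\frac{\eta^2}{2m\,6^m}.$$

Since $\|A\|\le1$, each computed vector has error at most $2m\xi'$. By Lemma 5.1, their linear combination gives $\Phi(w)$ to within $\eta^2$. All arguments have norm at most $2$, and we halve them before each call.

By (2.1), the parameter $X$ in the first call is $\lesssim(\eta^{-4}N)^s$. By (2.2), it grows by at most a constant factor per call. One evaluation of $\Phi$, including the subsequent pruning, therefore costs at most $C^m\eta^{-4-2/s}N$. Multiplying by the number of steps proves the theorem. ∎

**5.2. The outer iteration.** It remains to apply Theorem 5.2 to the Newton equation.

THEOREM 5.3. *Assume* H1–H3 *and* (LL) *with $h=\omega\delta\le1/8$. Any accuracy $\epsilon\le\delta/2$ is reached deterministically in at most*

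$$C\kappa^{6+3/s}\big(\epsilon^{-1/s}+e^{Ch\kappa}\delta^{-1/s}\big)$$

*operations. The output has size at most $C\epsilon^{-1/s}$.*

*Proof.* We realize step (ii) of **HALVE**. Given $z$ as in Lemma 4.3, put

$$A=DR(z),\qquad g=-\frac{R(z)}{2\epsilon_j},\qquad w^*=A^{-1}g.$$

Integrating (LL) in the direction $u-z$ gives

$$\|2\epsilon_jw^*-(u-z)\|\le\omega\epsilon_j^2/2.\tag{5.1}$$

Set

$$\eta=\frac12\max\Big\{\omega\epsilon_j,\frac1{8\kappa}\Big\}\le\frac1{16},\qquad N=\operatorname{size}(z)+\big\lceil(\eta\epsilon_j)^{-1/s}\big\rceil.$$

By (5.1) and H1, we have $\|w^*\|\le1$ and $\sigma_N(w^*)\le\omega\epsilon_j/4+\eta/2\le\eta$.

To apply $A$ or $A^T$ to $w$ with tolerance $\xi$, call the routine of H3 with argument $\epsilon_jw$ and tolerance $\epsilon_j\xi$, and then rescale. Treat $g$ in the same way. Since $\|z\|_s\lesssim1\le\epsilon_jN^s$ and $\operatorname{size}(z)\le N$, these routines have parameter $N^s+\|w\|_s$, with $D$ enlarged by a constant factor. Hence $Aw=g$ belongs to $\mathcal L(\kappa,\eta,N)$.

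Let $w$ be the approximation supplied by Theorem 5.2. By (5.1), the vector $y=z+2\epsilon_jw$ satisfies

$$\|y-u\|\le\frac38\epsilon_j+\frac1{16}\epsilon_j=\frac7{16}\epsilon_j,$$

as required. Since $\eta^{-1}\le16\kappa$, $N\lesssim(\kappa/\epsilon_j)^{1/s}$, and $\eta\kappa\le1+2^{-j}h\kappa$, stage $j$ costs at most

$$C\kappa^{6+3/s}\exp(C2^{-j}h\kappa)\,\epsilon_j^{-1/s}.$$

The stages with $2^j>h\kappa$ contribute a geometric sum bounded by $C\kappa^{6+3/s}\epsilon^{-1/s}$. The others contribute at most $C\kappa^{6+3/s}(h\kappa)^{1/s}e^{Ch\kappa}\delta^{-1/s}$, and the factor $(h\kappa)^{1/s}$ is absorbed into the exponential. The bound on the output size is Lemma 4.3. ∎

Theorems 3.3 and 5.3 together with Corollary 4.5 prove the Meta-Theorem.
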